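# Revenue Management with Itineraries over Time Intervals: An Asymptotically Sharp Guarantee under General Substitutable Choice

Claude

*Autonomous unpublished manuscript*

We study the problem of offering assortments of unit-capacity resources to customers who book them for intervals of days. Customers follow any choice model in which enlarging an assortment does not raise the choice probability of a resource already in it, and we assume that the static assortment problem is solvable in polynomial time. Let $\Delta$ be the ratio of the longest to the shortest duration of a request. Rusmevichientong, Sumida, Topaloglu and Bai (2023) give a policy with a performance guarantee of order $1/\Delta$, and the best guarantee stated since then for general choice models is inversely logarithmic in the longest duration. We give a deterministic polynomial-time policy that obtains a $(1-o(1))\ln\ln\Delta/\ln\Delta$ fraction of the optimal total expected revenue as $\Delta\to\infty$. We then show that this guarantee is the best possible, including its leading constant. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time policy guarantees more than a $(1+o(1))\ln\ln\Delta/\ln\Delta$ fraction, even under random utility models whose static assortment problems can be solved by enumeration. Under the same complexity assumption, the constant guarantees recently found for the multinomial logit and Markov chain models therefore do not extend to general choice models.

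## 1. Introduction

A boutique hotel or a lodging platform sells resources that are each one of a kind. A customer asks for a range of dates, sees some of the resources that are free on those dates, and books at most one. A short booking made today can block a long booking tomorrow, and this risk grows as the durations become more varied. We ask how much revenue an efficient policy must give up because of this variety.

We work with the model of Rusmevichientong et al. (2023). When requests last between $\mathsf D_{\min}$ and $\mathsf D_{\max}$ days, their main result is a policy that obtains a $1/(2+\lceil(\mathsf D_{\max}-1)/\mathsf D_{\min}\rceil)$ fraction of the optimal total expected revenue. Hu and Wu (2025) ask whether the dependence on the durations can be removed, and they remove it under the multinomial logit model. We settle the question for the general choice models of the original formulation. Throughout, we write

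$$\Delta=\mathsf D_{\max}/\mathsf D_{\min},\qquad H=\lfloor\log_2\Delta\rfloor+1 .$$

Note that $(\log_2H)/H=(1+o(1))\ln\ln\Delta/\ln\Delta$ as $\Delta\to\infty$.

**Main Contributions:** We give a policy and a matching hardness result.

*A Policy for General Choice Models.* Our policy solves a linear program, solves one small dynamic program for each resource, and acts greedily with respect to the resulting value functions. It runs in polynomial time whenever the static assortment problem does. Under any substitutable choice model, it obtains at least a fraction

$$\frac{\log_2H-O(\log\log H)}{H}$$

of the optimal total expected revenue (Theorem 4.1). For all values of $\mathsf D_{\min}$ and $\mathsf D_{\max}$, it also retains the guarantee of Rusmevichientong et al. (2023).

*A Matching Hardness Result.* For all fixed $\mathsf D_{\min}$ and $\mathsf D_{\max}$ with $H\ge16$, we show that it is NP-hard to approximate the optimal total expected revenue within an explicit factor of the form

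$$\frac{\log_2H+O(\log\log H)}{H}$$

(Theorem 5.1). The benchmark is the optimal policy, which cannot see the future. The result holds even when the sequence of requested intervals is known and each customer follows a ranking-based model over a constant number of resources.

**Literature Review:** Ma et al. (2020) and Baek and Ma (2022) give guarantees of $1/(1+L)$ in networks where a request uses at most $L$ units of capacity. Rusmevichientong et al. (2023) sharpen this bound for intervals. Simchi-Levi et al. (2025) group intervals by length to analyze adversarial arrivals. Hu and Wu (2025) note that this grouping yields a guarantee of $\Omega(1/\log\mathsf D_{\max})$ in our model, and they list it as the best one known for general choice models.

Constant guarantees are known for particular choice models. Under the multinomial logit model, Hu and Wu (2025) obtain $0.171$, or $0.271$ when the interval that may be requested in each period is fixed. In the latter setting, Zhang et al. (2026) obtain $1/2$ under the multinomial logit model and $(1-1/e)/2$ under the Markov chain model. We do not improve these constants. The earlier hardness results that we know of exclude only factors close to one, such as the factor $0.95+\epsilon$ in Hu and Wu (2025).

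The closest work in technique concerns interval allocation without assortment decisions. Im and Wang (2011) show that online policies may obtain only an $O(\log\log\mathsf D_{\max}/\log\mathsf D_{\max})$ fraction of the *clairvoyant* optimum. Chawla et al. (2019) attain this order by separating groups of intervals with heavy and light fractional weight, and by merging several scales of length for the light groups. We borrow both of these ideas. Their result, combined with Section 3 below, would give the right order in our model, but their rounding loses constant factors. Our partition of the intervals avoids those losses.

Our hard instances use nested intervals that arrive from short to long, as in the lower bound of Im and Wang (2011). That bound does not by itself imply hardness relative to the optimal policy, as the constant guarantees above demonstrate. The new step is a reduction in which knowing the solution of an NP-hard problem plays the role of clairvoyance. It uses product constructions in the style of Feige (1998), along with the device of Aouad et al. (2018) of encoding conflicts through preference lists and geometrically spaced prices.

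**Organization:** Section 2 states the model. Section 3 constructs the policy, and Section 4 gives its performance guarantee. Section 5 gives the hardness result, and Section 6 concludes. The proofs of the two theorems are in Appendices A and B.

## 2. Problem Formulation

The resources are $\mathcal N=\{1,\dots,N\}$, the days of use are $\mathcal T=\{1,\dots,T\}$, and the selling periods are $\mathcal Q=\{1,\dots,Q\}$. Let $\mathcal F$ be the collection of intervals of days that may be requested. The number of days $|I|$ in each $I\in\mathcal F$ lies between $\mathsf D_{\min}$ and $\mathsf D_{\max}$. In period $q$, independently of the past, a customer requests interval $I$ with probability $\lambda^q_I$, where $\sum_I\lambda_I^q\le1$. Booking resource $i$ for interval $I$ earns $r_{i,I}\ge0$.

After seeing the request, we offer an assortment $S\subseteq\mathcal N$. The customer chooses resource $i$ with probability $\phi^q_i(S)$, which is zero for $i\notin S$, and leaves with the remaining probability. The choice model is *substitutable*, meaning that $\phi_i^q(S')\ge\phi_i^q(S)$ whenever $i\in S'\subseteq S$. One example is a *ranking-based* model, in which the customer draws a random ordered list of resources and takes the first one on offer, if any. Ranking-based models are random utility models.

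The state is $X=(X_1,\dots,X_N)$, where $X_i\subseteq\mathcal T$ is the set of days on which resource $i$ is free. Initially, all days are free. Let $X^{i,I}$ be the state obtained by removing $I$ from $X_i$. With $J^{Q+1}=0$, the optimal value functions satisfy

$$J^q(X)=J^{q+1}(X)+\sum_{I\in\mathcal F}\lambda^q_I\max_{S\subseteq\mathcal N}\sum_{i\in\mathcal N}\phi_i^q(S)\,\mathbb 1_{\{I\subseteq X_i\}}\Big[r_{i,I}+J^{q+1}(X^{i,I})-J^{q+1}(X)\Big].\tag{1}$$

The optimal total expected revenue is $\mathsf{OPT}=J^1(\mathcal T,\dots,\mathcal T)$.

Given real numbers $p_i$ and an assortment $S$, let $S^+=\{i\in S:p_i>0\}$ and $[p]^+=\max\{p,0\}$. Substitutability gives

$$\sum_{i\in\mathcal N}\phi_i^q(S^+)\,p_i\ \ge\ \sum_{i\in\mathcal N}\phi_i^q(S)\,[p_i]^+ .\tag{2}$$

Thus, resources with $p_i\le0$ can be dropped from any maximizer of $\sum_i\phi_i^q(S)p_i$. In particular, some optimal policy offers only resources that are free on the requested interval.

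For statements about running time, we assume that the data are rational, and that we can evaluate $\phi_i^q(S)$ and solve the static assortment problem $\max_S\sum_i\phi^q_i(S)p_i$ in polynomial time. The policies of Rusmevichientong et al. (2023) need the same two operations.

## 3. Decomposition Policy

We start from the standard linear programming approximation

$$\begin{aligned}\mathsf Z_{\mathsf{LP}}=\max_{y,\;z\ge0}\quad&\sum_{q\in\mathcal Q}\sum_{i\in\mathcal N}\sum_{I\in\mathcal F}r_{i,I}\,y^q_{i,I}\\ \text{st}\quad&\sum_{q\in\mathcal Q}\ \sum_{I\in\mathcal F:\,\ell\in I}y^q_{i,I}\le1&&\forall\,i\in\mathcal N,\ \ell\in\mathcal T\\ &\sum_{S\subseteq\mathcal N}z^q_I(S)=\lambda^q_I&&\forall\,I\in\mathcal F,\ q\in\mathcal Q\\ &\sum_{S\subseteq\mathcal N}\phi_i^q(S)\,z_I^q(S)=y^q_{i,I}&&\forall\,i\in\mathcal N,\ I\in\mathcal F,\ q\in\mathcal Q.\end{aligned}\tag{3}$$

Take an optimal policy that offers only free resources, and let $z^q_I(S)$ be the probability that $I$ is requested and $S$ is offered in period $q$. This gives a feasible solution with value $\mathsf{OPT}$, so $\mathsf Z_{\mathsf{LP}}\ge\mathsf{OPT}$. The separation problem for the dual of (3) is the static assortment problem, so the ellipsoid method solves (3) in polynomial time (Grötschel et al. 1981). From now on, $(y,z)$ is an optimal solution.

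For each resource $i$, consider a *single-resource problem* in which a request for $I$ arrives in period $q$ with probability $y^q_{i,I}$, and we may accept or reject it. These probabilities are valid because $\sum_Iy^q_{i,I}\le\sum_I\lambda_I^q\le1$. With $V_i^{Q+1}=0$, the optimal value functions of this problem satisfy

$$\begin{aligned}V_i^q(X_i)&=V_i^{q+1}(X_i)+\sum_{I\in\mathcal F}y^q_{i,I}\,\big[p^q_{i,I}(X_i)\big]^+,\\ p^q_{i,I}(X_i)&=\mathbb 1_{\{I\subseteq X_i\}}\Big[r_{i,I}+V_i^{q+1}(X_i\setminus I)-V_i^{q+1}(X_i)\Big].\end{aligned}\tag{4}$$

We compute these functions through the interval decomposition of Rusmevichientong et al. (2023). Set $W_i^{Q+1}=0$, set $W_i^q(a,b)=0$ for $a>b$, and otherwise let

$$W_i^q(a,b)=W_i^{q+1}(a,b)+\sum_{\substack{[s,f]\in\mathcal F\\ [s,f]\subseteq[a,b]}}y^q_{i,[s,f]}\Big[r_{i,[s,f]}+W_i^{q+1}(a,s-1)+W_i^{q+1}(f+1,b)-W_i^{q+1}(a,b)\Big]^+ .$$

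A request $[s,f]\subseteq X_i$ lies in exactly one maximal interval $[a,b]$ of $X_i$. Accepting it replaces that interval with $[a,s-1]$ and $[f+1,b]$. By backward induction, $V_i^q(X_i)$ is therefore the sum of $W_i^q(a,b)$ over the maximal intervals $[a,b]$ of $X_i$. Hence, we can evaluate (4) in polynomial time.

**Decomposition Policy:** If the state in period $q$ is $X$ and the request is for $I$, then offer an assortment that maximizes $\sum_i\phi_i^q(S)\,p^q_{i,I}(X_i)$, after dropping all resources with $p^q_{i,I}(X_i)\le0$.

This policy is deterministic and offers only free resources. Gallego et al. (2015) use a policy of this type for requests that consume a single unit of capacity. The next proposition adapts the usual argument for such policies.

**Proposition 3.1 (Reduction to Single Resources)** *The total expected revenue of the decomposition policy is at least $\sum_{i\in\mathcal N}V_i^1(\mathcal T)$.*

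*Proof:* Let $\Pi^q(X)$ be the expected revenue of the policy from period $q$ onward, starting in state $X$. We claim that $\Pi^q(X)\ge\sum_iV_i^q(X_i)$. Both sides are zero for $q=Q+1$. If the claim holds for $q+1$, then

$$\begin{aligned}\Pi^q(X)&\ge\sum_iV_i^{q+1}(X_i)+\sum_I\lambda_I^q\max_S\sum_i\phi_i^q(S)\,p^q_{i,I}(X_i)\\ &\overset{(a)}\ge\sum_iV_i^{q+1}(X_i)+\sum_I\sum_Sz_I^q(S)\sum_i\phi_i^q(S)\big[p^q_{i,I}(X_i)\big]^+\ \overset{(b)}=\ \sum_iV_i^q(X_i).\end{aligned}$$

Here, $(a)$ uses (2) and the second constraint in (3), and $(b)$ uses the third constraint in (3) and the recursion (4). ∎

## 4. Performance Guarantee for the Decomposition Policy

With $m$ and $w$ ranging over the positive integers, define

$$\Gamma=\min\left\{\,2+\Big\lceil\frac{\mathsf D_{\max}-1}{\mathsf D_{\min}}\Big\rceil,\quad 6\Big\lceil\frac H2\Big\rceil,\quad\min_{m,w}\Big[\,2m+\Big\lceil\frac Hw\Big\rceil\Big(1+\frac{2^{w+3}}m\Big)\Big]\right\}.\tag{5}$$

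**Theorem 4.1 (Performance of Decomposition Policy)** *Under any substitutable choice model, the total expected revenue of the decomposition policy is at least $\mathsf Z_{\mathsf{LP}}/\Gamma\ge\mathsf{OPT}/\Gamma$. Moreover, as $\Delta\to\infty$,*

$$\frac1\Gamma\ \ge\ \frac{\log_2H-O(\log\log H)}H\ =\ (1-o(1))\,\frac{\ln\ln\Delta}{\ln\Delta}.$$

The proof is in Appendix A. The parameters $m$ and $w$ appear only in the analysis, so the policy needs no tuning.

The first term in (5) is the bound of Rusmevichientong et al. (2023). The second is an explicit bound of the previously known logarithmic order, and it is the useful one at moderate durations. For stays of 1 to 60 days, it raises the guarantee from $1/61$ to $1/18$. The third term is the smallest only when $\Delta$ is very large, but it determines the asymptotic behavior.

The idea behind the third term is as follows. We sort the intervals into $H$ scales of length, and we group intervals of one scale that share a designated day. Each group has a *core*, consisting of the days on which the group uses at least a $1/m$ share of the capacity in (3). No day lies in more than $m$ cores, so the intervals inside the cores split into $m$ simple families. The intervals that stick out of their cores carry so little demand that nearly $\log_2H$ consecutive scales can be served together with almost no conflicts.

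## 5. Hardness of Improving the Performance Guarantee

Theorem 4.1 compares the policy with the linear program, which can be a loose upper bound. One might hope that a tighter bound would lead to a better policy, as it does under the multinomial logit model. The next theorem shows that the leading term cannot be improved in this way or any other. For $H\ge16$, define

$$n=\lceil\log_2H\rceil,\qquad k=\lceil\log_2(Hn^2)\rceil,\qquad\gamma=\frac{k+2}H\cdot\frac n{n-1}.\tag{6}$$

Then $\gamma=(\log_2H+O(\log\log H))/H=(1+o(1))\ln\ln\Delta/\ln\Delta$.

**Theorem 5.1 (Hardness of Approximation)** *Fix $\mathsf D_{\min}$ and $\mathsf D_{\max}$ with $H\ge16$. Given an instance and a number $Y$, it is NP-hard to distinguish $\mathsf{OPT}\ge Y$ from $\mathsf{OPT}<\gamma Y$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time policy, deterministic or randomized, earns at least $\gamma\,\mathsf{OPT}$ in expectation on every instance. Both statements hold even when each period has one request for a known interval and a ranking-based choice model that involves a number of resources bounded by a function of $H$.*

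The proof is in Appendix B. For fixed $H$, the static assortment problems in these instances can be solved by enumeration, so the instances satisfy the assumptions of Section 2. Together, Theorems 4.1 and 5.1 show that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best guarantee of a polynomial-time policy is

$$\frac{\log_2H\pm O(\log\log H)}H .$$

In the reduction, the requested intervals form a binary tree with $H$ levels and arrive from short to long. The choice models encode an instance of label cover. If that instance is satisfiable, then a policy can concentrate the demand for each resource on a single level, where no two intervals overlap. If it is far from satisfiable, then almost all of the valuable demand is spread thinly over the levels, whatever the policy does. Short bookings then block long ones, and only about $\log_2H$ of the $H$ levels can be used.

## 6. Conclusion

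We determined, up to a factor of $1+o(1)$, the best guarantee that a polynomial-time policy can give for interval bookings under general substitutable choice. This conclusion assumes that static assortment problems are tractable and that $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Our results concern the worst case, and we have not tested the policy numerically. The two bounds meet only as $\Delta$ grows, so the best guarantee for small $\Delta$ remains open. It would also be useful to know which other choice models admit a constant guarantee. The nested logit model is a natural next case.

## Appendix A: Performance Guarantee for Decomposition Policy

Fix a resource $i$. We call $y_I=\sum_qy^q_{i,I}$ the *load* of interval $I$. By the first constraint in (3),

$$\sum_{I\in\mathcal F:\,\ell\in I}y_I\le1\qquad\forall\,\ell\in\mathcal T.\tag{7}$$

The *conflict load* of a family $\mathcal A\subseteq\mathcal F$ is

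$$\kappa(\mathcal A)=\max_{I\in\mathcal A}\ \sum_{I'\in\mathcal A:\ I'\cap I\ne\varnothing}y_{I'},$$

with $\kappa(\varnothing)=0$. The first lemma uses the attenuation technique of Alaei (2014).

**Lemma A.1 (Revenue from One Family)** *For each $\mathcal A\subseteq\mathcal F$, we have $\sum_{I\in\mathcal A}r_{i,I}\,y_I\le(1+\kappa(\mathcal A))\,V_i^1(\mathcal T)$.*

*Proof:* Let $\alpha=1/(1+\kappa(\mathcal A))$. We construct a randomized rule for the single-resource problem that rejects all intervals outside $\mathcal A$ and books each $I\in\mathcal A$ in period $q$ with probability exactly $\alpha y^q_{i,I}$.

Suppose that the rule has this property before period $q$. For $I\in\mathcal A$, let $\beta_I^q$ be the probability that all days of $I$ are free at the start of period $q$. A union bound over the earlier bookings that overlap $I$ gives $\beta^q_I\ge1-\alpha\kappa(\mathcal A)=\alpha$. If $I$ is requested in period $q$ and is free, then accept it with probability $\alpha/\beta_I^q$. The request is independent of the state, so $I$ is booked in period $q$ with probability $\alpha y^q_{i,I}$.

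The rule earns $\alpha\sum_{I\in\mathcal A}r_{i,I}y_I$ in expectation, which is at most the optimal value $V_i^1(\mathcal T)$. ∎

The second lemma restates the intersection preserving subsets of Rusmevichientong et al. (2023) in terms of conflict loads.

**Lemma A.2 (Intervals of Similar Length)** *If each interval in $\mathcal A$ has between $L$ and $L'$ days, for positive integers $L\le L'$, then $\kappa(\mathcal A)\le1+\lceil(L'-1)/L\rceil$.*

*Proof:* Given $[s,f]\in\mathcal A$, mark day $f$ and those of the days $s,s+L,s+2L,\dots$ that precede $f$. At most $1+\lceil(L'-1)/L\rceil$ days are marked. An interval that overlaps $[s,f]$ but contains no marked day lies strictly between two consecutive marked days, so it has fewer than $L$ days. Thus, every member of $\mathcal A$ that overlaps $[s,f]$ contains a marked day. Summing (7) over the marked days gives the result. ∎

Let $L_h=2^h\mathsf D_{\min}$. The *scale* of $I\in\mathcal F$ is the integer $h\in\{0,\dots,H-1\}$ with $L_h\le|I|<2L_h$. The next lemma is the main step.

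**Lemma A.3 (Partition of the Intervals)** *For all positive integers $m$ and $w$, we can partition $\mathcal F$ into $m$ families with conflict load at most one and $\lceil H/w\rceil$ families with conflict load at most $2^{w+3}/m$. Some families may be empty.*

*Proof:* An interval of scale $h$ contains a multiple of $L_h$. We call the smallest such multiple its *anchor*. A *cell* is a nonempty family consisting of all intervals with a given scale and a given anchor. For a cell $\mathcal C$, let

$$y_{\mathcal C}(\ell)=\sum_{I\in\mathcal C:\,\ell\in I}y_I,\qquad\mathrm{core}(\mathcal C)=\{\ell\in\mathcal T:y_{\mathcal C}(\ell)\ge1/m\}.$$

All members of $\mathcal C$ contain the anchor, so $y_{\mathcal C}$ is nondecreasing up to the anchor and nonincreasing after it. Hence, the core is an interval, possibly empty. We call $I\in\mathcal C$ *heavy* if $I\subseteq\mathrm{core}(\mathcal C)$, and *light* otherwise.

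First, consider the heavy intervals. By (7), we have $\sum_{\mathcal C}y_{\mathcal C}(\ell)\le1$, so each day lies in the cores of at most $m$ cells. Process the cells with nonempty cores in order of the first day of the core. Any earlier core that overlaps the current one contains its first day, so there are at most $m-1$ such cores. We can therefore color these cells with $m$ colors so that cells of one color have disjoint cores.

Form one family from the heavy intervals of each color. Two intervals in such a family overlap only if they belong to the same cell. The total load of a cell is at most one, by (7) applied to its anchor. Thus, each of these $m$ families has conflict load at most one.

Second, we show that the light intervals in a cell $\mathcal C$ have total load at most $2/m$. Because the core is an interval, a light interval has its first day or its last day outside the core. Consider the members of $\mathcal C$ whose first day is outside the core, if there are any, and let $s^*$ be the latest of these first days. Each such member starts no later than $s^*$ and contains the anchor, which is no earlier than $s^*$. Hence, each contains $s^*$, and their total load is at most $y_{\mathcal C}(s^*)<1/m$. The symmetric argument applies to the members whose last day is outside the core.

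Lastly, split the scales into $\lceil H/w\rceil$ blocks of at most $w$ consecutive scales, and form one family from the light intervals of each block. Consider a block with smallest scale $h_0$, an interval $I=[s,f]$ in its family, and a scale $h$ in the block. We have $|I|<2^{h_0+w-h}L_h$.

An interval with scale $h$ and anchor $a$ lies strictly between days $a-L_h$ and $a+2L_h$. It can therefore overlap $I$ only if $s-2L_h<a<f+L_h$. This range has fewer than $|I|+3L_h$ integers, so it contains at most $2^{h_0+w-h}+3$ multiples of $L_h$. Summing over $h$, the number of cells in the block that have a member overlapping $I$ is at most

$$\sum_{j=1}^w(2^j+3)=2^{w+1}-2+3w\le2^{w+2}.$$

Each of these cells has light load at most $2/m$, so the family has conflict load at most $2^{w+3}/m$. ∎

**Proof of Theorem 4.1:** If $\mathcal A_1,\mathcal A_2,\dots$ partition $\mathcal F$, then Lemma A.1 gives

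$$\sum_{I\in\mathcal F}r_{i,I}\,y_I\ \le\ V_i^1(\mathcal T)\sum_j\big(1+\kappa(\mathcal A_j)\big).$$

We apply this inequality to three partitions.

- The single family $\mathcal F$ gives the first term in (5), by Lemma A.2.
- Grouping the scales in consecutive pairs gives $\lceil H/2\rceil$ families. Each has conflict load at most five, by Lemma A.2 with $L'=4L-1$. This gives the second term.
- The partitions in Lemma A.3 give the third term.

Hence, $\sum_Ir_{i,I}y_I\le\Gamma\,V_i^1(\mathcal T)$. Summing over the resources and using Proposition 3.1 proves the first statement.

For the second statement, let $t=\log_2H$, and take $m=\lceil H/t^2\rceil$ and $w=\lfloor t-3\log_2t\rfloor$. For large $H$, we have $w\ge1$ and $2^{w+3}/m\le8/t$. Therefore,

$$\Gamma\le\frac{2H}{t^2}+2+\Big(\frac Hw+1\Big)\Big(1+\frac8t\Big)=\frac Ht\Big(1+O\Big(\frac{\log t}t\Big)\Big),$$

which gives $1/\Gamma\ge(t-O(\log t))/H$. ∎

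## Appendix B: Hardness of Approximation

### B.1 Label Cover

An instance of *label cover* consists of a bipartite graph with sides $\mathcal V$ and $\mathcal U$, finite label sets $\Sigma$ and $\Sigma'$, and a map $\pi_{vu}:\Sigma\to\Sigma'$ for each edge $(v,u)$. A labeling assigns a label $\sigma_v\in\Sigma$ to each $v\in\mathcal V$ and a label $\tau_u\in\Sigma'$ to each $u\in\mathcal U$. It *satisfies* the edge $(v,u)$ if $\pi_{vu}(\sigma_v)=\tau_u$.

We use the following standard consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998). The constant degrees come from starting with the problem 3SAT-5 of Feige (1998).

**Theorem B.1 (Hardness of Label Cover)** *For each $\epsilon>0$, there are integers $d,d'$ and label sets $\Sigma,\Sigma'$ with the following property. On instances in which all vertices in $\mathcal V$ have degree $d$ and all vertices in $\mathcal U$ have degree $d'$, it is NP-hard to distinguish the case where some labeling satisfies all edges from the case where no labeling satisfies more than an $\epsilon$ fraction of the edges.*

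With $n$ and $k$ as in (6), we set

$$\rho=\frac1{Hn^2},\qquad\epsilon=\Big(\frac\rho{4H}\Big)^2 .$$

Note that $2^{-k}\le\rho$. Adding copies of an existing label to $\Sigma$ does not change the largest fraction of edges that can be satisfied. We may therefore assume that $|\Sigma|=nHB$ for a positive integer $B$. We set $K=8nH^2B$.

### B.2 Construction of the Instance

**Days and intervals.** There are $T=2^{H-1}\mathsf D_{\min}\le\mathsf D_{\max}$ days. For each $h=0,\dots,H-1$, we split the days into consecutive intervals of $2^h\mathsf D_{\min}$ days, which we call the intervals of *level* $h$. These intervals form $\mathcal F$. Any two are nested or disjoint, and $\sum_{I\in\mathcal F}|I|=HT$.

**Resources.** Let $\mathcal G=\{0,\dots,H-1\}\times\{1,\dots,B\}$. Each resource $i$ has

- a vertex $v(i)\in\mathcal V$;
- a *tag* $\sigma_g(i)\in\Sigma$ for each $g\in\mathcal G$;
- a price class $c(i)\in\{1,\dots,K\}$.

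For each combination of a vertex, a vector of tags and a class $c$, we create $K^{K-c}$ resources. Resource $i$ has the daily price $\omega_i=K^{c(i)}$, so that $r_{i,I}=\omega_i|I|$.

We write $\omega(S)=\sum_{i\in S}\omega_i$ and $\Omega=\omega(\mathcal N)$. Every combination has the same total daily price $K^K$. Thus, if we draw resource $i$ with probability $\omega_i/\Omega$, then its vertex, its individual tags and its class are independent and uniformly distributed. We call this a *price-weighted draw*.

For $u\in\mathcal U$, let $\mathcal N_u$ be the set of resources whose vertex is a neighbor of $u$. The size $R=|\mathcal N_u|$ is the same for all $u$. We set $\delta=1/(ndR)$.

**Periods.** For each $I\in\mathcal F$, $b\in\{1,\dots,B\}$ and $u\in\mathcal U$, there are $R$ periods of *type* $(I,b,u)$. In each of them, a customer requests $I$ with probability one. We order the periods so that the level of the requested interval never decreases.

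**Choices.** Consider a period of type $(I,b,u)$, where $I$ has level $h$, and let $g=(h,b)$. Two resources $i,j\in\mathcal N_u$ *clash* in this period if at least one of the following holds:

- $\pi_{v(i)u}(\sigma_g(i))\ne\pi_{v(j)u}(\sigma_g(j))$;
- $v(i)=v(j)$ and $\sigma_g(i)\ne\sigma_g(j)$.

Each $i\in\mathcal N_u$ is the *target* of the customer with probability $\delta$. With the remaining probability $1-1/(nd)$, her preference list is empty. If her target is $i$, then her list starts with the resources in $\mathcal N_u$ that clash with $i$ and are strictly cheaper than $i$, in order of index, and it ends with $i$. She books the first offered resource on her list.

This is a ranking-based model on $R$ resources. The numbers $B$, $K$ and $R$ depend only on $H$, so the construction takes polynomial time. We use the threshold

$$Y=\frac{n-1}{n^3}\,T\Omega,\qquad\text{for which}\qquad\gamma Y=(k+2)\,\rho\,T\Omega .$$

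### B.3 Lower Bound for Satisfiable Instances

**Proposition B.2 (Concentrated Demand)** *If some labeling satisfies all edges, then $\mathsf{OPT}\ge Y$.*

*Proof:* Let $(\sigma_v^*)$ and $(\tau_u^*)$ be such a labeling. Call resource $i$ *matched* if $\sigma_g(i)=\sigma^*_{v(i)}$ for some $g\in\mathcal G$. In that case, fix one such index $g(i)$. A price-weighted draw is matched with probability

$$1-(1-1/|\Sigma|)^{HB}\ge1-e^{-1/n}.$$

In a period of type $(I,b,u)$ with $I$ of level $h$, offer all matched resources $i\in\mathcal N_u$ that have $g(i)=(h,b)$ and are free on $I$. The relevant tag of each offered resource $i$ is $\sigma^*_{v(i)}$, which maps to $\tau_u^*$. Thus, no two offered resources clash, and a customer whose target is offered books her target.

Consider a matched resource $i$ with $g(i)=(h,b)$. It is offered only for intervals of level $h$, which partition the days. For each such interval $I$, there are $dR$ periods of type $(I,b,u)$ with $u$ adjacent to $v(i)$. In each of them, if $i$ is not yet booked for $I$, then it is booked with conditional probability at least $\delta$. Hence, it is eventually booked for $I$ with probability at least $1-(1-\delta)^{dR}\ge1-e^{-1/n}$. It follows that

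$$\mathsf{OPT}\ge(1-e^{-1/n})^2\,T\Omega\ge\frac1{n^2}\Big(1-\frac1{2n}\Big)^2T\Omega\ge Y.\qquad∎$$

### B.4 Upper Bound for Unsatisfiable Instances

Throughout this subsection, we assume that no labeling satisfies more than an $\epsilon$ fraction of the edges. We fix an optimal policy that offers only free resources, and we read labels from its assortments.

Consider a period $q$ of type $(I,b,u)$, with $g=(h,b)$ as above. Let $j_q$ be the cheapest offered resource in $\mathcal N_u$, and set

$$\tau_q=\pi_{v(j_q)u}(\sigma_g(j_q)).$$

For each neighbor $v$ of $u$ that has an offered resource, let $j_{q,v}$ be the cheapest offered resource with vertex $v$. We break all ties by index. We say that period $q$ *endorses* the label $\sigma$ at $v$ if

$$\sigma=\sigma_g(j_{q,v})\qquad\text{and}\qquad\pi_{vu}(\sigma)=\tau_q .$$

If nothing in $\mathcal N_u$ is offered, then $\tau_q$ is arbitrary and nothing is endorsed. A period endorses at most one label at each neighbor of $u$, and none at other vertices. Its endorsements are determined before the target is drawn.

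A booking of resource $i$ in period $q$ is *regular* if $i$ is the target and period $q$ endorses $\sigma_g(i)$ at $v(i)$. The first lemma shows that the other bookings earn little.

**Lemma B.3 (Irregular Bookings)** *The expected revenue from bookings that are not regular is at most $\rho T\Omega/4$.*

*Proof:* Consider a period $q$ of type $(I,b,u)$, and condition on the history and the offered assortment. A customer with target $i$ who books another resource pays at most $|I|\omega_i/K$. These bookings earn at most $\delta|I|\,\omega(\mathcal N_u)/K$ in expectation.

Now suppose that a customer books her target $i$, and let $v=v(i)$. If $c(i)>c(j_{q,v})$, then $j_{q,v}$ and $j_q$ are both offered and strictly cheaper than $i$. Neither can clash with $i$, since the customer booked $i$. Hence, $\sigma_g(i)=\sigma_g(j_{q,v})$ and $\pi_{vu}(\sigma_g(i))=\tau_q$, so the booking is regular.

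An irregular booking of a target at $v$ must therefore be in the class of $j_{q,v}$. This class carries a $1/K$ share of the total daily price at $v$. So these bookings also earn at most $\delta|I|\,\omega(\mathcal N_u)/K$ in expectation.

We sum over all periods, using $\sum_u\omega(\mathcal N_u)=d\,\Omega$ and $\sum_I|I|=HT$. The total is at most

$$\frac{2\delta}K\cdot RB\cdot d\,\Omega\cdot HT=\frac{2HB}{nK}\,T\Omega=\frac\rho4\,T\Omega .\qquad∎$$

For an interval $I$ of level $h$, define the *exposure* $\Lambda_{i,I}$ of resource $i$ as $\delta$ times the number of periods, over all types $(I,b,u)$ with this interval, that endorse $\sigma_{(h,b)}(i)$ at $v(i)$. The second lemma shows that exposures rarely exceed $\rho$ by much. It holds on every sample path, so the adaptivity of the policy plays no role.

**Lemma B.4 (Dispersed Demand)** *On every sample path and for every $I\in\mathcal F$, we have $\sum_i\omega_i[\Lambda_{i,I}-\rho]^+\le\sqrt\epsilon\,\Omega$.*

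*Proof:* Fix a sample path and an interval $I$ of level $h$. For each $b$ and $v$, there are $dR$ periods of type $(I,b,u)$ with $u$ adjacent to $v$. Let $\mu_{b,v}(\sigma)$ be the fraction of them that endorse $\sigma$ at $v$. Then $\sum_\sigma\mu_{b,v}(\sigma)\le1$, and

$$\Lambda_{i,I}=\frac1n\sum_{b=1}^B\mu_{b,v(i)}\big(\sigma_{(h,b)}(i)\big).\tag{8}$$

For fixed $b$, we build a random labeling. Give each $v\in\mathcal V$ a label that maximizes $\mu_{b,v}$. Give each $u\in\mathcal U$ the label $\tau_q$, where $q$ is a uniformly random period of type $(I,b,u)$. The edge $(v,u)$ is satisfied whenever this period endorses the label given to $v$. The expected fraction of satisfied edges is at most $\epsilon$, so

$$\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\max_\sigma\mu_{b,v}(\sigma)\le\epsilon .\tag{9}$$

Keeping the sample path fixed, let $i$ be a price-weighted draw. Given $v(i)=v$, the $B$ tags in (8) are independent and uniform. Therefore,

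$$\mathbb E[\Lambda_{i,I}\mid v]\le\frac B{n|\Sigma|}=\rho$$

and

$$\mathrm{Var}(\Lambda_{i,I}\mid v)\le\frac1{n^2|\Sigma|}\sum_{b=1}^B\sum_\sigma\mu_{b,v}(\sigma)^2\le\frac1{n^2|\Sigma|}\sum_{b=1}^B\max_\sigma\mu_{b,v}(\sigma).$$

By (9), the average of these variances over $v$ is at most $B\epsilon/(n^2|\Sigma|)\le\epsilon$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\,[\Lambda_{i,I}-\rho]^+\le\mathbb E\,\big|\Lambda_{i,I}-\mathbb E[\Lambda_{i,I}\mid v(i)]\big|\le\sqrt\epsilon .$$

Multiplying by $\Omega$ proves the lemma. ∎

The third lemma uses only the nested intervals and their order of arrival. For an interval $I$ of level $h\le H-1-k$, let $I^\uparrow$ be the interval of level $h+k$ that contains $I$. For higher levels, $I^\uparrow$ is undefined. At the start of a period for interval $I$, we call a resource

- *intact* if $I^\uparrow$ is defined and the resource is free on all of $I^\uparrow$;
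- *marginal* if it is free on $I$ but is not intact.

Let $\mathcal M_i$ be the random set of intervals $I$ such that resource $i$ is marginal in at least one period for $I$.

**Lemma B.5 (Few Usable Levels)** *On every sample path and for every resource $i$, the bookings made while $i$ is intact cover at most $2^{-k}T$ days, and $\sum_{I\in\mathcal M_i}|I|\le kT$.*

*Proof:* Suppose that $i$ is booked for $I_1$ and later for $I_2$, both times while intact. The level of $I_2^\uparrow$ is at least that of $I_1^\uparrow$. If these two intervals overlapped, then we would have $I_1\subseteq I_1^\uparrow\subseteq I_2^\uparrow$, so $i$ would not be free on $I_2^\uparrow$ at the second booking. Thus, the intervals $I^\uparrow$ of such bookings are disjoint. Since $|I|=2^{-k}|I^\uparrow|$, the first statement follows.

For the second statement, suppose that $I,I'\in\mathcal M_i$ share a day and that the level of $I'$ exceeds that of $I$ by at least $k$. Then $I^\uparrow$ is defined and contained in $I'$. Resource $i$ is free on $I'$ in some period for $I'$, which comes after all periods for $I$. So it was intact in all periods for $I$, contradicting $I\in\mathcal M_i$. Each day therefore lies in at most $k$ members of $\mathcal M_i$. ∎

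**Proposition B.6 (Upper Bound on Optimal Performance)** *If no labeling satisfies more than an $\epsilon$ fraction of the edges, then $\mathsf{OPT}\le(k+\frac32)\,\rho\,T\Omega$.*

*Proof:* Every booking is irregular, or is a booking of an intact resource, or is a regular booking of a marginal resource. By Lemma B.3, the first kind earns at most $\rho T\Omega/4$ in expectation. By Lemma B.5, the second kind earns at most $2^{-k}T\Omega\le\rho T\Omega$.

A booking of $i$ of the third kind requires that $i$ is marginal, that the period endorses its tag, and that $i$ is the target. The first two events are determined before the target is drawn, and the last then has probability $\delta$. Summing over the periods, the expected revenue of the third kind is at most

$$\begin{aligned}\mathbb E\Big[\sum_i\omega_i\sum_{I\in\mathcal M_i}|I|\,\Lambda_{i,I}\Big]&\le\mathbb E\Big[\rho\sum_i\omega_i\sum_{I\in\mathcal M_i}|I|+\sum_{I\in\mathcal F}|I|\sum_i\omega_i[\Lambda_{i,I}-\rho]^+\Big]\\ &\le k\rho\,T\Omega+HT\sqrt\epsilon\,\Omega\ =\ \Big(k+\frac14\Big)\rho\,T\Omega ,\end{aligned}$$

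where the second inequality uses Lemmas B.4 and B.5. Adding the three bounds gives the result. ∎

**Proof of Theorem 5.1:** In the first case of Theorem B.1, Proposition B.2 gives $\mathsf{OPT}\ge Y$. In the second case, Proposition B.6 gives $\mathsf{OPT}\le\gamma Y-\rho T\Omega/2$. This proves NP-hardness.

Suppose that a polynomial-time policy always earns at least $\gamma\,\mathsf{OPT}$ in expectation. Its expected revenue is at least $\gamma Y$ in the first case and at most $\gamma Y-\rho T\Omega/2$ in the second. The revenue on any sample path lies in $[0,T\Omega]$, and we can simulate the customers in polynomial time. By Chebyshev's inequality, averaging $O(1/\rho^2)$ independent simulations distinguishes the two cases with probability at least $2/3$. Hence, $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
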